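# Collecting Shadow Prices via Shrunken Scenarios in Two-stage Stochastic Linear Programming

Claude

*Autonomous unpublished manuscript*

Stochastic Decomposition (SD) stores the dual solutions (shadow prices) of second stage linear programs (LPs), and the stopping rule of Sen and Liu waits for this pool to stabilize. We ask how many LPs must be solved before a pool approximates the recourse cost nearly as well as the best pool of $K$ prices, at a given first stage decision under fixed and complete recourse. For the rule used in SD, the answer can be exponential in the number $m$ of random variables, even for $K=2$. When the data are affine in a normal vector, shrinking each scenario toward the mean by a factor $\theta$ removes the dependence on $m$. On the order of $K^{1/\theta^2}$ LPs then give an expected error within a factor $1/(1-\theta)$ of the best, up to an additive tolerance. We also prove lower bounds for methods that see the second stage only by solving it. The exponent $1/\theta^2$ is optimal among nonadaptive methods, and adaptivity lowers it by at most one. For a conditional form of the guarantee it is optimal among all methods. Finally, for independent $\pm1$ errors and $\log_2K\le m^{1/3}$, we show that $m^{\Theta(\log K)}$ LPs are necessary and sufficient for a small fixed additive tolerance, suitably scaled.

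*Key words*: Stochastic Linear Programming, Stochastic Decomposition, Shadow Prices, Oracle Complexity

## 1. Introduction

In a two-stage stochastic linear program with fixed recourse, all scenarios share one dual feasible set. A shadow price found for one scenario therefore gives a lower bound for every other. Stochastic Decomposition (SD, Higle and Sen (1991, 1994)) solves one or two LPs per iteration and treats the remaining scenarios by searching a pool of stored prices. Sen and Liu (2016) monitor this pool with a Shadow Price Stability test and re-use it for warm starts. Their pools stabilize within a few thousand iterations on models with $10^{70}$ scenarios, which suggests that a small number of prices describes these models well. This paper studies whether such a small set can be found quickly whenever it exists.

The models have the form $\min_{x\in X}\ c^\top x+E[h(x,\omega)]$, where
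$$h(x,\omega)=\min\{d^\top y:\ Dy=\xi(\omega)-C(\omega)x,\ y\ge0\}.\tag{1}$$
Here $\omega\in\mathbb R^m$ is a vector of forecast errors with mean zero. Fix a decision $x$, such as an incumbent, and write $H(z)=h(x,z)$. We identify a dual feasible $\pi$ with the affine minorant $\ell(z)=\pi^\top[\xi(z)-C(z)x]$ of $H$, and call either one a *price*. The *gap* of a finite pool $V$, and the best gap attainable with $K$ prices, are
$$\Delta(V)=E_\omega\Big[H(\omega)-\max_{\ell\in V}\ell(\omega)\Big],\qquad \Delta_K=\inf_{|V|\le K}\Delta(V).\tag{2}$$

The closest earlier guarantee is due to Kothari and Luedtke (2024, Corollary 1). If $K$ dual vertices contain an exact optimum with probability $1-\delta$, then a pool from $N$ sampled scenarios lacks one with probability at most $\delta+K/(eN)$. This does not cover prices that are good without being optimal, and section 2 shows that sampling can then fail. Our benchmark $\Delta_K$ requires no exact optimality.

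The same benchmark appears under other names. It is the error of the best Jensen bound with $K$ cells (see Birge and Wets (1986) for such bounds). It is also a segmentation, $K$-adaptability or portfolio problem over the dual polyhedron (Kleinberg et al. (2004), Buchheim and Pruente (2019)). Drygala et al. (2025) approximate the best portfolio value within a constant factor for matroids with independent Bernoulli weights. We use more than $K$ prices, but allow any polyhedron and approximate the gap itself.

For smooth $H$, (2) is clustering with a Bregman divergence (Banerjee et al. (2005)). The guarantees of Ackermann and Blömer (2009) assume that the divergence is comparable to a quadratic form, and the asymptotics of Boutoille and Pagès (2026) hold the dimension fixed. Our bound for normal errors depends on neither curvature nor dimension.

Section 2 presents a motivating example, section 3 treats normal errors, and section 4 treats bounded independent errors. We address four questions.

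1. If a few prices describe the recourse cost well, does SD find a comparable pool quickly?
2. Can another choice of LPs do so, with effort independent of the size of the model?
3. How far can any method go?
4. Does it matter whether the errors are normal or discrete?

## 2. Motivation: Shadow Price Stability in a Network Model

Let $V_q$ be the pool of SD after $q$ iterations, and let $\omega^j$ be the outcome drawn in iteration $j$. For $q<k$, Sen and Liu (2016) compute
$$R_q^k(x)=\frac{\sum_{j\le k}\max_{\pi\in V_q}\pi^\top[\xi(\omega^j)-C(\omega^j)x]}{\sum_{j\le k}\max_{\pi\in V_k}\pi^\top[\xi(\omega^j)-C(\omega^j)x]},\tag{3}$$
with a target of $0.95$ for its recent average. The quantity $1-\Delta(V_q)/E[H(\omega)]$ is an out-of-sample counterpart of this ratio.

Their main test instance, SSN (Sen et al. (1994)), adds link capacity under a budget so as to minimize expected unserved demand. Consider the following model of the same type. Fix $\varepsilon\in(0,1/8]$. Let $\omega_0,\dots,\omega_m$ be independent, and either all fair signs $\pm1$ or all standard normal. Put $\nu=E[\omega_i^+]$.

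Each pair $i=1,\dots,m$ has demand $1+\omega_i$ and a direct link of capacity 1. Its overflow may use a shared trunk of capacity $e_T=(\nu-\varepsilon^2)m$. Pair 0 has demand $\varepsilon m(1+\omega_0)$ and a single link of capacity $\varepsilon m+1$. The expansion budget is 1.

**Proposition 1.** For all sufficiently large $m$, the following hold.

a) Two fixed prices have gap at most $3\varepsilon E[h(x,\omega)]$ at every $x\in X$.

b) Suppose that iteration $q$ of SD stores optimal prices for $\omega^q$ at one or two decisions chosen from past information. With probability at least $1-e^{-\varepsilon^4m/16}$, for all $q<j\le e^{\varepsilon^4m/32}$ and all $x\in X$,
$$\max_{\pi\in V_q}\pi^\top[\xi(\omega^j)-C(\omega^j)x]\le\varepsilon m(\omega_0^j)^+-m/4.\tag{4}$$

**Proof.** See Appendix B.

For sign errors the right side of (4) is negative. Thus, for exponentially many iterations, every stored price is worse on every later outcome than the trivial bound $h\ge0$. In particular, all of the last $k-q$ terms in the numerator of (3) are negative. For normal errors the same holds on every outcome with $\omega_0^j<1/(4\varepsilon)$.

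The cause is overfitting. An optimal price gains a little by recording exactly which small pairs overflow, and loses a great deal when that pattern changes.

## 3. Algorithmic Concepts for Normal Errors

We first give a remedy and then determine its limits.

**Assumptions.** The following are in force for the rest of the paper.

1. $D$ and $d$ are deterministic, and $\xi$ and $C$ are affine in $\omega$.
2. $H$ is finite on $\mathbb R^m$, as it is under complete recourse and dual feasibility.
3. A *solve* at any $z\in\mathbb R^m$ returns a price $\ell_z$ with $\ell_z(z)=H(z)$, chosen by a fixed measurable rule.

In this section $\omega$ is standard normal. By Assumption 1 this covers normal data with any mean and covariance. Tolerances are measured against the root mean square error of the mean-value price $\ell_0$,
$$\sigma=\big(E[(H(\omega)-\ell_0(\omega))^2]\big)^{1/2}.$$

For a set $A$ of positive probability, let $\mu_A=E[\omega\mid A]$, and let $\Delta(V\mid A)$ be the gap in (2) conditional on $\omega\in A$. The smallest conditional gap of a single price is the Jensen gap
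$$J(A)=E[H\mid A]-H(\mu_A),$$
attained by $\ell_{\mu_A}$. A pool partitions the outcomes according to its best member, and a partition supplies the prices at its centroids. Hence
$$\Delta_K=\inf\sum_jP(A_j)J(A_j),\tag{5}$$
where the infimum is over partitions into at most $K$ cells.

### 3.1. Shrunken Scenarios and their Accuracy

Fix $\theta\in(0,1)$ and a sample size $N$.

1. Draw independent outcomes $\omega^1,\dots,\omega^N$.
2. Solve the second stage at $0$ and at $\theta\omega^1,\dots,\theta\omega^N$.
3. Let $V$ be the set of prices returned.

The pool is evaluated on unshrunken outcomes. Its members are dual feasible, so they may be added to the pool of SD without affecting the validity of any minorant.

**Theorem 1.** Let Assumptions 1–3 hold and let $\omega$ be standard normal.

a) For every set $A$ of positive probability,
$$E\,\Delta(V\mid A)\le\frac{J(A)}{1-\theta}+\min\Big\{1,\frac{N^{-\theta^2}}{P(A)}\Big\}\,E[H-\ell_0\mid A].\tag{6}$$

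b) For every $K\ge1$,
$$E\,\Delta(V)\le\frac{\Delta_K}{1-\theta}+\sigma\sqrt{\frac{K}{N^{\theta^2}}}.\tag{7}$$

**Proof.** See Appendix A.

Thus $N\ge(K/\varepsilon^2)^{1/\theta^2}$ makes the last term of (7) at most $\varepsilon\sigma$. For example, halving the errors comes within a factor of two of the best $K$ prices, up to this tolerance, after order $K^4$ solves. The procedure need not know $K$, and its solves can run in parallel. Part a) gives the same factor on each contingency $A$ that is not too rare, without knowing $A$.

Shrinkage is familiar for squared distance, both in random coding of a normal source (Cover and Thomas (2006)) and in one-shot optimization (Meunier et al. (2020)). Theorem 1 shows that one such sample competes with the best pool for every recourse function. The proof searches the sample by rejection, a device used for coding by Harsha et al. (2010).

**Remark 1.** The pool can warm-start nearby decisions. Suppose that a change of decision has the effect of replacing $\omega$ by $b+\omega$, and that $\tau=\theta\sqrt{2\ln N}-\|b\|>0$. Then (6) and (7) hold for the old pool under the shifted distribution, with $e^{-\tau^2/2}$ in place of $N^{-\theta^2}$. This is verified after the proof of Theorem 1.

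### 3.2. Lower Bounds

A *method* is a randomized procedure that learns about $H$ only through solves, at points of its choice, and outputs the pool of prices returned. Convex combinations of these prices would not improve the pool. A method may know $m$, $K$ and the distribution of $\omega$. It is *nonadaptive* if it chooses all its points before seeing any answer. An *instance* consists of a second stage LP and the rule in Assumption 3.

**Theorem 2.** Fix $\theta\in(0,1)$ and $0<a<1/\theta^2$. There is a $\kappa>0$ such that the following hold for all large $K$, with $m=\lceil(2\ln K)^2\rceil$ standard normal errors, and for every method making at most $K^a$ solves.

a) There are an instance and a half-space $A$ with $P(A)=1/K$ such that
$$E\,\Delta(V\mid A)>\frac{J(A)}{1-\theta}+\kappa\,E[H-\ell_0\mid A].$$

b) If the method is nonadaptive, there is an instance with
$$E\,\Delta(V)>\frac{\Delta_K}{1-\theta}+\kappa\sigma.\tag{8}$$

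c) If $a<\max\{1,\,1/\theta^2-1\}$, there is an instance satisfying (8) even if the method is adaptive.

**Proof.** See Appendix A.

By Theorem 1, order $K^{1/\theta^2}$ solves reverse each of these inequalities for any fixed $\kappa$. In the settings of a) and b), the entire trade-off between the factor $1/(1-\theta)$ and the exponent $1/\theta^2$ is therefore exact. The construction hides useful prices behind a ball, as in oracle lower bounds for the radii of convex bodies (Brieden et al. (2001)).

## 4. Further Results: Discrete Errors

The demands in SSN are independent and take a few values each. Under such distributions no bound independent of $m$ is possible. Here we measure tolerances against
$$\sigma_2=\big(E[(H(2\omega)-\ell_0(2\omega))^2]\big)^{1/2},$$
which also reflects how steeply the cost rises beyond the support. By convexity, $\sigma\le\sigma_2/2$.

**Theorem 3.** Let Assumptions 1–3 hold, and let $m,K\ge2$.

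a) Suppose that the $\omega_i$ are independent, have mean zero, lie in $[-1,1]$, and satisfy $E[\omega_i^+]\ge\nu>0$. For each $\varepsilon\in(0,1)$ there is a nonadaptive method with
$$E\,\Delta(V)\le\Delta_K+\varepsilon\sigma_2\tag{9}$$
that makes at most $m^{\gamma\ln K}$ solves, where $\gamma$ depends only on $\varepsilon$ and $\nu$.

b) Suppose that the $\omega_i$ are independent fair signs, $m$ is sufficiently large, and $\log_2K\le m^{1/3}$. For every method making at most $m^{(\log_2K)/16}$ solves, there is an instance with $\Delta_K\le1/m$, $\sigma_2\le5$ and $E\,\Delta(V)\ge0.9$.

**Proof.** See Appendix A.

For fair signs, fixed $\varepsilon\le1/6$ and $K$ in this range, (9) therefore takes $m^{\Theta(\log K)}$ solves. To compare with normal errors, multiply (7) by $1-\theta$, use $\Delta(V)\le\sigma$, and take $\theta=\varepsilon/2$. This gives (9) as soon as $N\ge(4K/\varepsilon^2)^{4/\varepsilon^2}$, in every dimension.

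## 5. Conclusions

We return to the questions of section 1.

1. *Does SD find a comparable pool quickly?*
   - Not always. On a network model where two prices suffice, its stored prices remain ineffective for exponentially many iterations.

2. *Can another choice of LPs do so?*
   - Yes, for normal errors at a given decision. Shrunken scenarios need a number of solves polynomial in $K$ and independent of the model's dimensions. This is a guarantee on the pool; we prove no iteration bound for SD as a whole.

3. *How far can any method go?*
   - The exponent $1/\theta^2$ is exact for nonadaptive methods, and for all methods under the conditional guarantee. For adaptive methods under the unconditional guarantee, we only locate it between $\max\{1,1/\theta^2-1\}$ and $1/\theta^2$. The lower bounds do not cover procedures that inspect $D$ and $d$ directly.

4. *Does the type of error matter?*
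   - Yes. Replacing normal errors by fair signs changes the worst-case effort for (9) from polynomial in $K$ to $m^{\Theta(\log K)}$.

## Appendix A: Proofs

Norms are Euclidean unless marked otherwise. Every error distribution considered here satisfies $E[e^{v^\top\omega}]\le e^{\|v\|^2/2}$. Consequently, for vectors $v_1,\dots,v_n$ of norm at most 1,
$$E\big[\max_iv_i^\top\omega\mid A\big]\le\sqrt{2\ln(n/P(A))},\qquad\text{and so}\qquad\|\mu_A\|\le\sqrt{2\ln(1/P(A))}.\tag{10}$$
Indeed, if $M$ denotes the conditional expectation, Jensen's inequality gives $e^{tM}\le ne^{t^2/2}/P(A)$ for all $t>0$, and we optimize over $t$.

In the proofs of the upper bounds we subtract $\ell_0$ from $H$ and from every price. This changes no gap, and gives $\ell_0=0$, $H\ge0$ and $H(0)=0$. Since prices are affine,
$$\Delta(V\mid A)\le E[H\mid A]-\max_{\ell\in V}\ell(\mu_A).\tag{11}$$

**Lemma 1.** Let $\ell_0=0$, $\mu\in\mathbb R^m$ and $\theta,\eta\in(0,1)$. Let $Y$ be an integrable random vector and $B$ an event with $P(B)\ge1-\eta$. Suppose that, conditional on $B$, the point $Z=\theta Y+(1-\theta)\mu$ has density at most $\Lambda=N\eta/(1-\eta)$ with respect to a distribution $\Gamma$. If $V$ contains $\ell_0$ and the prices at $N$ independent draws from $\Gamma$, then
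$$E\max_{\ell\in V}\ell(\mu)\ge(1-\eta)H(\mu)-\frac{\theta}{1-\theta}E[H(Y)-\ell_\mu(Y)].$$

**Proof.** The affine function $\ell_Z-\ell_\mu$ is nonnegative at $Z$ and at most $H(Y)-\ell_\mu(Y)$ at $Y$. Hence
$$\ell_Z(\mu)\ge H(\mu)-\frac\theta{1-\theta}\,[H(Y)-\ell_\mu(Y)].\tag{12}$$
For the analysis only, accept each draw independently with probability equal to the density at that draw divided by $\Lambda$. The probability that none is accepted is
$$(1-1/\Lambda)^N\le e^{1-1/\eta}\le\eta.$$
Given that one is accepted, the first accepted draw has the law of $Z$ conditional on $B$. As $0\in V$,
$$E\max_{\ell\in V}\ell(\mu)\ge(1-\eta)E[\ell_Z(\mu)^+\mid B]\ge(1-\eta)E[\ell_Z(\mu)\mid B].$$
Now apply (12). Its bracket is nonnegative, so $1-\eta$ times its conditional mean is at most its unconditional mean. ■

### Proof of Theorem 1

a) Put $w=P(A)$, $\mu=\mu_A$, $\tau=\theta\sqrt{2\ln N}$ and $\eta=e^{-\tau^2/2}/w=N^{-\theta^2}/w$. If $\eta\ge1$, then (6) holds because $0\in V$. Otherwise (10) gives $\|\mu\|\le\tau$.

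Let $Y$ have the law of $\omega$ conditional on $A$, and let $B=\{\mu^\top Y\le\tau\|\mu\|\}$. The normal tail bound gives $P(B)\ge1-e^{-\tau^2/2}/w=1-\eta$.

With $t=1/\theta-1$ we have $Z/\theta=Y+t\mu$. Conditional on $B$, the density of this vector with respect to the standard normal law, at a point $y+t\mu$ where it is nonzero, equals
$$\frac{\exp(t\mu^\top y+t^2\|\mu\|^2/2)}{wP(B)}\le\frac{\exp((2t+t^2)\tau^2/2)}{w(1-\eta)}=\frac{N^{1-\theta^2}}{w(1-\eta)}=\frac{N\eta}{1-\eta}.$$
Here we used $2t+t^2=\theta^{-2}-1$. Thus Lemma 1 applies with $\Gamma$ the law of $\theta\omega$. Since $E[H(Y)-\ell_\mu(Y)]=J(A)$, inequality (11) gives
$$E\,\Delta(V\mid A)\le J(A)+\eta H(\mu)+\frac\theta{1-\theta}J(A).$$
Finally $H(\mu)\le E[H\mid A]$, which proves (6).

b) Take a partition into at most $K$ cells $A_j$ with probabilities $w_j>0$, and put $\eta_j=\min\{1,N^{-\theta^2}/w_j\}$. Then $w_j\eta_j^2\le N^{-\theta^2}$. By the Cauchy–Schwarz and Jensen inequalities,
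$$\sum_jw_j\eta_jE[H\mid A_j]\le\Big(\sum_jw_j\eta_j^2\Big)^{1/2}\sigma\le\sigma\sqrt{KN^{-\theta^2}}.$$
Sum (6) with weights $w_j$ and take the infimum in (5). ■

For Remark 1, let $Y$ have the shifted law conditional on $A$, with mean $\mu$, and use the $\tau$ of the remark. When $\eta=e^{-\tau^2/2}/w<1$, we have $\|\mu-b\|\le\tau$. Write $Z/\theta=(Y-b)+v$ with $v=b/\theta+t(\mu-b)$. Then $\tau+\|v\|\le(\tau+\|b\|)/\theta=\sqrt{2\ln N}$. Taking $B=\{v^\top(Y-b)\le\tau\|v\|\}$ bounds the density by
$$\frac{\exp(\tau\|v\|+\|v\|^2/2)}{w(1-\eta)}\le\frac{N\eta}{1-\eta}.$$
The rest of the proof is unchanged.

### Proof of Theorem 2

Any maximum of finitely many affine *pieces* $\alpha_i+g_i^\top z$ is the value of the complete recourse LP
$$\min\{t:\ v=z,\ v_0=1,\ t\ge\alpha_iv_0+g_i^\top v\ \text{ for all } i\}.$$
The coefficients of the pieces appear only in the recourse matrix. Each piece is a price, and is optimal wherever it attains the maximum. It therefore suffices to specify the pieces and an order for breaking ties. All $o(1)$ terms below refer to $K\to\infty$ and are uniform over methods.

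*The instances.* Put $\tau=\sqrt{2\ln K}$, so that $m=\lceil\tau^4\rceil$. A sufficiently fine finite net of the sphere gives a maximum $H_0$ of linear functions, each with gradient norm at most $2/\sqrt m$, such that
$$\|z\|/\sqrt m\le H_0(z)\le(1+1/m)\|z\|/\sqrt m.$$
Let $u_1,\dots,u_K$ be independent uniform unit vectors. For constants $s>1$ and $\beta\in[0,1)$ chosen below, define
$$U(z)=\max_j u_j^\top z/\tau,\qquad H=\max\{U,\ \beta U+(1-\beta)sH_0\},\qquad W=\beta+(1-\beta)s.$$
Call the pieces of the first term *pure* and those of the second *mixed*. Ties are broken in a fixed order, with mixed pieces first. Expectations now include the $u_j$.

*The best pool.* For a unit vector $u$ and $\lambda\ge0$,
$$E_\omega(u^\top\omega/\tau-\lambda)^+\le e^{-\lambda^2\tau^2/2}/\tau=K^{-\lambda^2}/\tau.\tag{13}$$
Hence $E(U-1)^+\le1/\tau$. Also $E(-U)^+\le1/\tau$, because $U(\omega)\ge u_1^\top\omega/\tau$.

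Write $u_j=g_j/\|g_j\|$ with $g_j$ standard normal. The numbers $g_j^\top\omega/\|\omega\|$ are independent standard normals, so their maximum divided by $\tau$ tends to 1 in probability. Moreover $\max_j\|g_j\|\le\sqrt m+2\tau$ with probability at least $1-K^{-3}$, and $\|\omega\|/\sqrt m\to1$ in $L^1$. It follows that $U(\omega)\to1$, $H_0(\omega)\to1$ and $H(\omega)\to W$, all in $L^1$.

The $K$ pure pieces form a pool, so
$$E\,\Delta_K\le E[H-U]=W-1+o(1).\tag{14}$$
All pieces are linear with gradient norm $o(1)$. The Gaussian Poincaré inequality gives $\sigma\le E_\omega H+o(1)$, and hence $E\sigma\le W+o(1)$.

*Finding pure pieces.* Pure piece $j$ is returned at $z$ only if
$$u_j^\top z/\tau>sH_0(z)\ge s\|z\|/\sqrt m.\tag{15}$$
For a fixed unit vector $e$ and $r\ge0$, we have $P(u_j^\top e>r)\le e^{-mr^2/2}$ (Ball (1997), Lemma 2.2). So for fixed $z$, (15) has probability at most $K^{-s^2}$. Let $I$ be the set of pure pieces returned. For a nonadaptive method,
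$$E|I|\le K^{1+a-s^2}.\tag{16}$$

When $\beta=0$, (16) also holds for adaptive methods. Run the method on the instance with pure piece $j$ deleted. The points of this run are independent of $u_j$. Unless one of them satisfies (15), the run on the full instance is identical and does not return piece $j$.

*The value of the pool.* Suppose that $\lambda\ge\beta$ and $E|I|\le K^{\lambda^2}$. Let $M(\omega)$ be the maximum of zero and those pieces of $H_0$ that occur in the mixed pieces returned. Then
$$\max_{\ell\in V}\ell(\omega)\le\lambda+\sum_{j\in I}(u_j^\top\omega/\tau-\lambda)^++(U(\omega)-1)^++sM(\omega).$$
The evaluation outcome $\omega$ is independent of the run. By (13), the sum has mean at most $1/\tau$. By (10), $EM\le(2/\sqrt m)\sqrt{2\ln(K^a+1)}=o(1)$. Thus $E\,\Delta(V)\ge W-\lambda-o(1)$, and (14) gives
$$E\Big[\Delta(V)-\frac{\Delta_K}{1-\theta}\Big]\ge\chi-o(1),\qquad\chi=W-\lambda-\frac{W-1}{1-\theta}.$$
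If $\chi>0$, then for large $K$ some realization of the $u_j$ satisfies (8) with $\kappa=\chi/(2W)$. When $\lambda=\beta$,
$$\chi=\frac{(1-\beta)(1-s\theta)}{1-\theta},$$
which is positive for $s<1/\theta$.

*Part b).* We may increase $a$ so that $1\le a<1/\theta^2$. Choose $\sqrt a<s<\min\{1/\theta,\sqrt{a+1}\}$ and $\lambda=\beta=\sqrt{1+a-s^2}$, and apply (16).

*Part c).* If $a<1/\theta^2-1$, choose $\sqrt{a+1}<s<1/\theta$ and $\lambda=\beta=0$, and apply (16). If $a<1$, choose $\beta=0$ and $\lambda=\sqrt a$, and use $|I|\le K^a$. Then $\chi>0$ for $s$ close enough to 1.

*Part a).* Use a single uniform unit vector $u$. Choose $\max\{1,\sqrt a\}<s<1/\theta$, and let
$$H(z)=\max\{u^\top z/\tau,\ sH_0(z)\},\qquad A=\{z:u^\top z\ge r\},$$
where $r$ is chosen so that $P(A)=1/K$. Then $r/\tau\to1$, while $E[u^\top\omega\mid A]\le\tau$ by (10). Hence $u^\top\omega/\tau\to1$ in $L^1$ conditional on $A$. The component of $\omega$ orthogonal to $u$ is independent of $A$, and $\tau=o(\sqrt m)$, so $H_0(\omega)\to1$ in the same sense.

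It follows that $E[H\mid A]=s+o(1)$. As $H(\mu_A)\ge r/\tau$, we get $J(A)\le s-1+o(1)$. Also $|\ell_0(\mu_A)|\le2s\tau/\sqrt m=o(1)$.

By the deletion argument, the pure piece is returned with probability at most $K^{a-s^2}=o(1)$. It is positive on $A$ and has conditional mean at most 1. By (10), the maximum of zero and the other returned pieces has conditional mean at most $(2s/\sqrt m)\sqrt{2\ln(K(K^a+1))}=o(1)$. Thus $E\,\Delta(V\mid A)\ge s-o(1)$.

Since $s>(s-1)/(1-\theta)$, some realization of $u$ proves a) for a small enough $\kappa$. We take the least of the values of $\kappa$ found. ■

### Proof of Theorem 3

a) Put
$$\theta=\varepsilon/6,\qquad\eta=\varepsilon^2/4,\qquad\delta=\theta\nu/2,\qquad\rho=\sqrt{2\ln(K/\eta)}/\delta,\qquad N=\lceil e^{\rho^2}/\eta^2\rceil.$$
Draw independent uniform sign vectors $\zeta^1,\dots,\zeta^N$. Solve at $0$ and at all points $\delta(n+\zeta^i)$ with $n\in\mathbb Z^m$ and $\|n\|\le\rho$. Such $n$ satisfy $\|n\|_1\le\rho^2$, so there are at most $(2m+1)^{\rho^2}$ of them. The total number of solves is at most $m^{\gamma\ln K}$ for a suitable $\gamma(\varepsilon,\nu)$.

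Consider a cell $A$ with $P(A)\ge\eta/K$ and centroid $\mu$. Round toward zero to write
$$(1-\theta)\mu/\delta=n+f,\qquad n\in\mathbb Z^m,\quad\|f\|_\infty<1.$$
By (10), both $\|n\|$ and $\|f\|$ are at most $\rho$. Let $\zeta$ have independent $\pm1$ coordinates with mean $f$, and put $Y=\nu(\zeta-f)/2$. Then $\theta Y+(1-\theta)\mu=\delta(n+\zeta)$.

The density of $\zeta$ with respect to uniform signs is $\prod_i(1+f_i\zeta_i)$. Its mean under the law of $\zeta$ is $\prod_i(1+f_i^2)\le e^{\rho^2}$. By Markov's inequality, the event $B$ that it is at most $e^{\rho^2}/\eta$ has probability at least $1-\eta$. Conditional on $B$, the density is at most $e^{\rho^2}/(\eta(1-\eta))\le N\eta/(1-\eta)$. Lemma 1 and (11) now give
$$E\,\Delta(V\mid A)\le J(A)+\eta E[H\mid A]+2\theta\,\big(E[H(Y)]-\ell_\mu(0)\big).\tag{17}$$

We bound the two quantities in the last term. The $Y_i$ are independent, have mean zero, and lie in $[-\nu,\nu]$. The conditional mean of $\omega_i$, given whether $\omega_i>0$, takes one value at least $\nu$ and one at most $-\nu$. For convex $\phi$, the value at zero of the chord between these two points is at least $E\phi(Y_i)$, and by Jensen's inequality it is at most $E\phi(\omega_i)$. Replacing one coordinate at a time gives
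$$E[H(Y)]\le E[H(\omega)]\le\sigma_2/2.$$
Next,
$$-\ell_\mu(0)=\ell_\mu(2\mu)-2H(\mu)\le H(2\mu)\le E[H(2\omega)\mid A].$$

In a partition into at most $K$ cells, those with probability below $\eta/K$ have total probability at most $\eta$. Since $0\in V$, they contribute at most $\sqrt\eta\,\sigma$ to the gap. Summing (17) over the other cells and using (5),
$$E\,\Delta(V)\le\Delta_K+(\eta+\sqrt\eta)\sigma+3\theta\sigma_2\le\Delta_K+\varepsilon\sigma_2.$$

b) Put $k=\lfloor\log_2K\rfloor$ and $r=\lfloor\sqrt m/4\rfloor$. The method makes $N\le m^{k/8}$ solves. Let $S$ be a uniform $k$-subset of $\{1,\dots,m\}$, and let $M_r(z)$ be the average of the $r$ largest values $|z_i|$. Define $H=\max\{U,H_0\}$, where
$$U(z)=\frac2k\sum_{i\in S}|z_i|-1,\qquad H_0(z)=\Big(1+\frac1m\Big)M_r(z)+(\|z\|_\infty-1)^+.$$
Ties are broken in a fixed order, with the pieces of $H_0$ first. Each piece of $H_0$ is a linear function with gradient norm at most $2/\sqrt r$, plus either zero or a term $\pm z_i-1$.

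At every outcome $U=1$ and $H=1+1/m$. As $U$ has $2^k\le K$ pieces, $\Delta_K\le1/m$. Also $0\le H(2\omega)\le4$, and $\ell_0$ is linear with gradient norm at most $2/\sqrt r$. Hence $\sigma_2\le5$ for large $m$.

Let $T(z)$ index the $r$ largest values $|z_i|$, with ties broken by index. If $|S\cap T(z)|\le k/2$, then
$$U(z)\le\|z\|_\infty+M_r(z)-1\le H_0(z).$$
For fixed $z$, a union bound gives
$$P\big(|S\cap T(z)|>k/2\big)\le2^k(r/m)^{k/2}\le m^{-k/4}.$$
Run the method on $H_0$ alone. Its points are independent of $S$, so with probability at least $1-m^{-k/8}$ the run on $H$ is identical.

In that event the pool consists of at most $N$ pieces of $H_0$. The terms $\pm\omega_i-1$ are nonpositive, so (10) bounds the expected maximum of the pool by
$$2\sqrt{2\ln N/r}=O\big(m^{-1/12}\sqrt{\ln m}\big).$$
Gaps are nonnegative in the remaining event. Hence $E\,\Delta(V)\ge1-o(1)$ as $m\to\infty$, and some $S$ gives the required instance. ■

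## Appendix B: The Network Instance

We require served plus unserved demand to be at least the demand, so that the LP is also defined for normal errors. With $X=\{x\ge0:\ x_T+\sum_{i=0}^mx_i\le1\}$, the unserved demand is
$$h(x,\omega)=(\varepsilon m\omega_0-1-x_0)^++\Big(\sum_{i=1}^m(\omega_i-x_i)^+-e_T-x_T\Big)^+.$$
Let $\pi_i\in[0,1]$ be the price of demand $i$. All capacities are positive, so every optimal dual solution gives direct link $i$ the price $\pi_i$ and gives the trunk the price $\lambda=\max_{i\ge1}\pi_i$. Its minorant is
$$\pi_0(\varepsilon m\omega_0-1-x_0)+\sum_{i=1}^m\pi_i(\omega_i-x_i)-\lambda(e_T+x_T).\tag{18}$$

### Proof of Proposition 1

a) Take $\pi_1=\dots=\pi_m=0$ and $\pi_0\in\{0,1\}$. These two prices reproduce the first term of $h$, whose mean is at least $\varepsilon\nu m-2$. Their gap is at most
$$E\Big(\sum_{i\ge1}\omega_i^+-e_T\Big)^+\le\varepsilon^2m+\sqrt m.$$
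Since $\nu\ge1/\sqrt{2\pi}>1/3$, the claim follows for large $m$.

b) Assume $\varepsilon^2m\ge2$. By Hoeffding's inequality or Gaussian concentration, an outcome satisfies $\sum_{i\ge1}\omega_i^+>e_T+1$ except with probability $e^{-\varepsilon^4m/8}$. For such an outcome, the second term of $h$ is positive at every $x\in X$. The last two terms of (18) total at most $\lambda$ times this term, so optimality forces $\lambda=1$.

Since $e_T\ge3m/8$, a price with $\lambda=1$ has value at most
$$\varepsilon m(\omega^j_0)^++\sum_{i\ge1}\pi_i\omega_i^j-3m/8$$
at $(x,\omega^j)$, for every $x\in X$. If the price was stored before iteration $j$, it is independent of $\omega^j$. The sum then exceeds $m/8$ with probability at most $e^{-m/128}\le e^{-\varepsilon^4m/8}$.

In $L=\lfloor e^{\varepsilon^4m/32}\rfloor$ iterations there are $L$ outcomes, and at most $L(L-1)$ pairs consisting of a stored price and a later outcome. Hence (4) fails with probability at most $L^2e^{-\varepsilon^4m/8}\le e^{-\varepsilon^4m/16}$. ■
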